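# The Price of Observational Data for Interpretable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that guides individual treatment should estimate a causal effect and be simple enough to inspect. Kim and Bastani learn such models from a blackbox oracle. They bound the resulting error by sixteen times that of the best interpretable model, plus a multiple of the oracle's error and a generalization term. Doubly robust least squares has since improved this bound. We show that least squares is itself suboptimal by a polynomial factor, and we replace it with a tournament of clipped comparisons. For an arbitrary bounded model family, the tournament has leading constant arbitrarily close to one and a localized generalization term, and the oracle enters only through an explicit modulus of the family. We prove a lower bound in terms of the same modulus for every family. We also identify the threshold in the leading constant at which the upper and lower bounds meet.

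## 1 Introduction

A doctor choosing a drug needs to know its *individual treatment effect* (ITE). The available records are usually observational, so the treated and untreated patients may differ systematically. The doctor also needs to check the model before relying on it, which favors families such as sparse linear models, additive models and small trees.

Kim and Bastani (2019) meet both needs by fitting an interpretable model to the predictions of a blackbox outcome model $f^*$, called the oracle. Their main theorem bounds the mean squared ITE error by

$$16\,\epsilon_{\rm RCT}(\text{best interpretable model})+32\,\epsilon_{\rm RCT}(f^*)+8G. \tag{1}$$

Here $\epsilon_{\rm RCT}$ is the outcome error under a randomized controlled trial (RCT), and $G$ is a generalization term of order at least $n^{-1/2}$. They interpret the oracle term and the constant as the price of having no RCT.

Later work lowers this price by adding a propensity model and running least squares on doubly robust labels (Foster and Syrgkanis, 2023; Kennedy, 2023). Let $\beta$ be the conditional bias of these labels. The strongest general result we know is due to Lan and Syrgkanis (2024). For $M$ candidate models, they obtain leading constant one and remainder $O(\log M/n+\|\beta\|_2^2)$.

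If the two blackbox models have $L_2$ errors $a$ and $b$, then $\|\beta\|_1\lesssim ab$, but $\|\beta\|_2$ can be of order $\min(a,b)$. Existing product bounds therefore ask for more, such as $L_4$ errors for the blackbox models or a comparison between the $L_\infty$ and $L_2$ norms on the model family.

We determine the price that $L_2$ errors actually impose. It is a modulus $\omega_\rho$ of the model family, with a parameter $\rho\in[0,1)$. Raising $\rho$ lowers the modulus and raises the leading constant.

1. **Upper bounds.** A single interpretable model attains price $\omega_\rho^2$ with any leading constant above $(1+3\rho)/(1-\rho)$ (Theorem 4.3). An average of models does so with any constant above $1/(1-\rho^2)$ (Theorem 4.4). Neither method needs $a$, $b$ or the covariate distribution.
2. **Lower bounds.** With a constant below $1/(1-\rho^2)$, every estimator pays at least $\omega_\rho^2$, up to constants (Theorem 5.3). For families closed under shrinkage, we bound the full minimax remainder on both sides by the RCT rate plus $\omega_\rho^2$ (Theorem 5.4).
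3. **Separation.** Under an $L_q$–$L_2$ moment condition on the family, for any $q>2$, our price is $a^2b^2$. With $a=b=n^{-1/4}$, we exhibit a family on which our remainder is $O(n^{-1})$. The remainder of doubly robust least squares, and of every method with leading constant exactly one, is $\Omega(n^{-1+1/q})$ (Proposition 6.1).

**Related work.** Besides the papers above, the R-learner of Nie and Wager (2021) also minimizes an orthogonal squared loss. Huang et al. (2025) study subgroup recovery by distillation.

Our lower bounds use the structure-agnostic model of Balakrishnan et al. (2023). Optimal rates in that model and its variants are known for average effects (Jin and Syrgkanis, 2024), partially linear coefficients (Gu, 2026; Hu and Simchi-Levi, 2026), and sparse vectors of treatment means (Kramer et al., 2026). Kennedy et al. (2024) and Liu and Neykov (2026) give minimax ITE rates when the outcome and propensity functions are smooth. We know of no earlier characterization for a general family of ITE models.

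Several of our tools are borrowed:

- Estimation by pairwise tests goes back to Le Cam (1973); see also Birgé (2006), Baraud et al. (2017), and Lugosi and Mendelson (2020).
- Bounding the influence of covariates is classical in robust regression (Krasker and Welsch, 1982). Describing rates by a modulus follows Donoho and Liu (1991).
- Theorem 4.4 combines the Q-aggregation criterion (Lecué and Rigollet, 2014) with the variance argument behind Kirszbraun's extension theorem. Bousquet et al. (2019) use a related minimax argument for density estimation.
- The random signs in our lower bound follow Robins et al. (2009). The monotonicity of local entropy for star-shaped sets appears in Prasadan and Neykov (2024).

## 2 Preliminaries

Each individual has covariates $X$, a treatment $T\in\{0,1\}$, and potential outcomes $Y_0,Y_1$. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y_T$. Write

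$$m(x,t)=\mathbb E[Y_t\mid X=x],\qquad e(x)=\mathbb P(T=1\mid X=x),\qquad \tau(x)=m(x,1)-m(x,0).$$

Norms $\|\cdot\|_q$ refer to the law of $X$, and $\|\cdot\|=\|\cdot\|_2$. We write $P_n$ for the sample average, $\langle u,v\rangle_n=P_n(uv)$, and $\|u\|_n^2=P_nu^2$.

Let $F$ be a nonempty family of interpretable ITE models $f:\mathcal X\to[-1,1]$. The algorithms take $F$ countable. If a countable subfamily generates $F$ by pointwise limits, one may run them on that subfamily, and none of our bounds increases.

**Definition 2.1.** The *PEHE* (precision in estimation of heterogeneous effect) of $f$ is $\mathcal E(f)=\|f-\tau\|^2$, and $\mathcal E_*=\inf_{f\in F}\mathcal E(f)$. The *RCT error* of an outcome model $f^*$ is

$$\epsilon_{\rm RCT}(f^*)=\tfrac12\sum_{t=0,1}\|f^*(\cdot,t)-m(\cdot,t)\|^2 .$$

The contrast $f^*(\cdot,1)-f^*(\cdot,0)$ of an outcome model has PEHE at most four times its RCT error. For a family of interpretable outcome models, as in (1), take $F$ to be the family of their contrasts.

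**Definition 2.2.** A *label* is a fixed function $Z$ of $(X,T,Y)$. Its *bias* is $\beta(x)=\mathbb E[Z\mid X=x]-\tau(x)$.

Oracles used to form $Z$ are trained on separate data and treated as fixed.

**Assumption 2.3.** For some $U\ge1$, we have $|Z|\le U$ and $|\tau|\le U$.

Sections 3 and 4 need no assumption on how treatment is assigned. We measure the size of $F$ by its local Rademacher complexity. With independent uniform signs $\sigma_i$, let

$$\mathcal R_n(s)=\sup_{f_0\in F}\ \mathbb E\sup_{f\in F,\ \|f-f_0\|\le s}\Big|\frac1n\sum_i\sigma_i(f-f_0)(X_i)\Big|,$$

$$r_n(\kappa)=\inf\{r>0:\ \mathcal R_n(s)\le\kappa s^2\text{ for all }s\ge r\}.$$

For fixed $\kappa$, the quantity $r_n(\kappa)^2$ is $O(\log M/n)$ for $M$ models and $O(d/n)$ for linear models in $d$ features. It never exceeds the global complexity $\mathcal R_n(2)/\kappa$.

## 3 Learning Interpretable Models by Clipped Comparisons

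Least squares compares two models through the identity

$$\|Z-f'\|_n^2-\|Z-f\|_n^2=\langle f-f',\,2Z-f-f'\rangle_n .$$

A bias with small $L_1$ norm can reverse this comparison by concentrating where $|f-f'|$ is largest. We therefore clip the first factor, at a level chosen separately for each pair.

Fix $\rho\ge0$ and $\eta>0$ with $\vartheta:=\rho+7\eta<1$. Let $c_\lambda(u)=\max(-\lambda,\min(u,\lambda))$. For $h\in F-F$, define

$$\hat\lambda(h)=\min\{\lambda\ge0:\ \|h-c_\lambda(h)\|_n\le(\rho+\eta)\|h\|_n\},\qquad w_h=c_{\hat\lambda(h)}(h).$$

Note that $w_{-h}=-w_h$.

> **Algorithm 1 (clipped tournament).**
>
> 1. For $f,f'\in F$, set $S(f,f')=\langle w_{f-f'},\,2Z-f-f'\rangle_n$.
> 2. For $f\in F$, set $V(f)=\sup_{f'\in F}\min\{S(f',f),\ \eta^{-2}\|f'-f\|_n^2\}$.
> 3. Return $\hat f\in F$ with $V(\hat f)\le\inf_F V+1/n$.

The cap in step 2 limits the effect of comparisons between nearby models, which may be unreliable. For $M$ candidates, for instance models fitted on separate data by any supervised learners, the algorithm takes $O(M^2n\log n)$ operations.

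**Averaging models.** A better leading constant is possible if we may return a convex combination. Put $\mu=1-\rho^2-7\eta$, which is positive. Regard $g\in[-U,U]^n$ as a guess for the values of $\tau$ on the sample. With $\sup\emptyset=0$, define

$$D(f,g)=\sup\{\|h\|_n^2:\ h\in F-f,\ |\langle w_h,Z-g\rangle_n|>\eta\|h\|_n^2\},$$

$$J(f,g)=\mu^{-1}\|f-g\|_n^2+\eta^{-1}D(f,g).$$

For a finitely supported distribution $\pi$ on $F$, let $f_\pi=\mathbb E_{f\sim\pi}f$ and

$$Q(\pi,g)=(1-\eta)\|f_\pi-g\|_n^2+\eta\,\mathbb E_{f\sim\pi}\|f-g\|_n^2 .$$

The *averaged model* is $\bar f=f_\pi$ for any $\pi$ satisfying

$$Q(\pi,g)\le(1+\eta)J(f,g)+1/n\qquad\text{for all }f\in F,\ g\in[-U,U]^n. \tag{2}$$

If the family is convex, then $\bar f$ is itself an interpretable model.

## 4 Theoretical Guarantees

We first define the modulus. We then show that clipped comparisons are reliable at distances beyond it, and deduce bounds for both estimators.

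**Bias modulus.**

**Definition 4.1.** The *$\rho$-height* of a bounded function $h$ is

$$\lambda_\rho(h)=\min\{\lambda\ge0:\ \|h\,\mathbf 1\{|h|>\lambda\}\|\le\rho\|h\|\}.$$

The *bias modulus* of $F$ is

$$\omega_\rho(\epsilon_1,\epsilon_2)=\sup\{\|h\|:\ h\in F-F,\ \ \|h\|^2\le\epsilon_1\lambda_\rho(h),\ \ \|h\|\le\epsilon_2\}.$$

We call the functions in this supremum *admissible*. The minimum defining $\lambda_\rho$ exists by right continuity. It is the supremum of $|h|$ after discarding a top portion that carries at most a fraction $\rho^2$ of $\|h\|^2$. In particular, $\lambda_0(h)=\|h\|_\infty$.

Fix $\delta\in(0,1)$. Let $\kappa=c_0\eta^2/U$, where $c_0\in(0,1)$ is a small universal constant, and set

$$r^2=r_n(\kappa)^2+\frac{\log(4/\delta)}{\kappa^2n},\qquad R=2\max\Big\{r,\ \omega_\rho\Big(\frac{4\|\beta\|_1}{\eta},\frac{4\|\beta\|}{\eta}\Big)\Big\}.$$

Fix also $\tilde f\in F$ with $\mathcal E(\tilde f)\le\mathcal E_*+r^2$.

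**Lemma 4.2.** *With probability at least $1-\delta$, both of the following hold.*

*(a) For all $f,f'\in F$,*

$$|(P_n-P)(f-\tau)(f'-\tau)|\le\tfrac\eta2\big(\mathcal E(f)+\mathcal E(f')\big)+\eta r^2 .$$

*(b) For all $h\in F-\tilde f$ with $\|h\|_n>R$,*

$$|\langle w_h,Z-\tau\rangle_n|\le\eta\|h\|_n^2 .$$

The proof is in Appendix A.1.

**Bound for a single interpretable model.**

**Theorem 4.3.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E(\hat f)\le\frac{1+3\vartheta}{1-\vartheta}\,\mathcal E_*+\frac{3R^2}{\eta^2(1-\vartheta)} .$$

The proof is in Appendix A.2.

**Bound for the averaged model.**

**Theorem 4.4.** *A distribution satisfying (2) always exists. With probability at least $1-\delta$,*

$$\mathcal E(\bar f)\le\frac{(1+\eta)^2}{(1-\eta)(1-\rho^2-7\eta)}\,\mathcal E_*+\frac{2R^2}{\eta\mu}.$$

The proof is in Appendix A.3.

**Discussion.** Take $Z=f^*(X,1)-f^*(X,0)$, which uses only the oracle of Kim and Bastani. Then $\|\beta\|^2\le4\epsilon_{\rm RCT}(f^*)$. Since $\omega_\rho(\epsilon_1,\epsilon_2)\le\epsilon_2$, Theorem 4.3 gives, for any $K>1$,

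$$\mathcal E(\hat f)\le K\mathcal E_*+C_K\big(\epsilon_{\rm RCT}(f^*)+r^2\big).$$

Compared with (1), the benchmark is now the best PEHE itself, the leading constant is near one, and the generalization term is localized. The constant on the oracle term is larger.

The same inequality shows that our price is always $O(\|\beta\|^2)$. If $\|h\|_\infty\le A\|h\|^\gamma$ on $F-F$ for some $\gamma\in[0,1]$, then $\lambda_\rho(h)\le\|h\|_\infty$ shows that the price is also $O\big((A\|\beta\|_1)^{2/(2-\gamma)}\big)$. These are the two bias terms of Lan and Syrgkanis (2024). Both follow already at $\rho=0$, and the improvement comes from taking $\rho>0$.

## 5 Doubly Robust Oracles

We now express the price in terms of the errors of two blackbox models, and show that it cannot be improved.

Assume that $(Y_0,Y_1)$ is independent of $T$ given $X$, and that $|Y_t|,|f^*|\le L$ with $L\ge2$. Let $e^*$ be a propensity oracle with values in $[\zeta,1-\zeta]$. Suppose that

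$$\epsilon_{\rm RCT}(f^*)\le a^2,\qquad\|e^*-e\|\le b .$$

We use the doubly robust label of Robins et al. (1994),

$$Z=f^*(X,1)-f^*(X,0)+\frac{T-e^*(X)}{e^*(X)(1-e^*(X))}\big(Y-f^*(X,T)\big),$$

which satisfies Assumption 2.3 with $U=4L/\zeta$. Conditioning on $X$ gives the standard identity

$$\beta=(e-e^*)\Big(\frac{m(\cdot,1)-f^*(\cdot,1)}{e^*}+\frac{m(\cdot,0)-f^*(\cdot,0)}{1-e^*}\Big).$$

The second factor has $L_2$ norm at most $2a/\zeta$ and is bounded by $4L/\zeta$. Hence $\|\beta\|_1\le2ab/\zeta$ and $\|\beta\|\le4L(a\wedge b)/\zeta$. Taking $\eta$ small in Theorems 4.3 and 4.4 gives the following.

**Corollary 5.1.** *Let $K>(1+3\rho)/(1-\rho)$. There are $\eta=\eta(K,\rho)$ and $C=C(K,\rho,L,\zeta)$ such that, with probability at least $1-\delta$,*

$$\mathcal E(\hat f)\le K\mathcal E_*+C\Big\{\omega_\rho\big(Cab,\,C(a\wedge b)\big)^2+r_n(1/C)^2+\frac{\log(4/\delta)}n\Big\}.$$

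*The same holds for $\bar f$ whenever $K>1/(1-\rho^2)$.*

The corollary also tolerates hidden confounding. If ignorability holds only given $(X,W)$ for an unobserved $W$, measure $a$ and $b$ against the regressions on $(X,W)$. Then $\beta$ is the conditional mean of the same product, and the bounds on $\beta$ follow by Jensen's inequality.

**Lower bound.** Fix an atomless covariate distribution and $a,b\in[0,1]$. Let $\mathcal P(a,b)$ contain all triples $(P,f^*,e^*)$ that have this covariate distribution, satisfy the assumptions of this section, and have $e,e^*\in[1/4,3/4]$.

**Definition 5.2.** The *minimax remainder* at leading constant $K\ge1$ is

$$\mathfrak M_K=\inf_{\hat\tau}\ \sup_{\mathcal P(a,b)}\big\{\mathbb E\,\mathcal E(\hat\tau)-K\mathcal E_*\big\}.$$

The estimator $\hat\tau$ sees the sample and both oracles. It may know $a$, $b$ and the covariate distribution, and its output need not lie in $F$.

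**Theorem 5.3.** *Let $0<\rho<1$, $1\le K<1/(1-\rho^2)$ and $L\ge2/\rho^2$. For every family $F$ and every $n$,*

$$\mathfrak M_K\ge\frac{1-K(1-\rho^2)}4\ \omega_\rho\big(ab,\ \rho(a\wedge b)\big)^2 .$$

The proof is in Appendix A.4.

**Minimax rate.** Call $F$ *star-shaped* if $tf\in F$ for all $f\in F$ and $t\in[0,1]$. This holds for sparse linear and additive models, and for trees and rule lists with real predictions.

Consider subsets of $F$ that lie in a ball of radius $s$ centered in $F$ and have pairwise distances greater than $s/4$. Let $H(s)$ be the supremum of the logarithms of their sizes, and put

$$s_n=\sup\{s>0:\ H(s)\ge ns^2\}.$$

Thus $s_n^2$ is Le Cam's rate for ordinary regression over $F$.

**Theorem 5.4.** *Let $F$ be star-shaped, let $0\le\rho<1$, and set*

$$\Psi_\rho=(a\wedge s_n)^2+\omega_\rho(ab,\ a\wedge b)^2 .$$

*For a constant $C$ depending only on $K,\rho,L$,*

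$$\mathfrak M_K\le C\,\Psi_\rho\quad\text{if }K>\frac1{1-\rho^2},\qquad\qquad\mathfrak M_K\ge\Psi_\rho/C\quad\text{if }1\le K<\frac1{1-\rho^2}.$$

The proof is in Appendix A.5.

When $b=0$, the propensity is known, as in an RCT, and only the first term of $\Psi_\rho$ remains. The second term is therefore the price of observational data.

The theorem also gives an optimality statement that does not mention $\rho$. Given $1\le K<K'$, choose $\rho$ with $K<1/(1-\rho^2)<K'$. Then no method with leading constant $K$ improves, by more than a constant factor, on the remainder we attain with leading constant $K'$.

## 6 Examples

**Families with a moment condition.** Suppose $\|h\|_q\le A\|h\|$ on $F-F$ for some $q>2$. For example, linear models in independent features of bounded kurtosis satisfy this with $q=4$ and with $A$ independent of the dimension. Since $\mathbb E[h^2\mathbf 1\{|h|>\lambda\}]\le\|h\|_q^q/\lambda^{q-2}$, every $\rho>0$ gives

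$$\lambda_\rho(h)\le(A^q/\rho^2)^{1/(q-2)}\|h\|,\qquad\omega_\rho(\epsilon_1,\epsilon_2)\le(A^q/\rho^2)^{1/(q-2)}\epsilon_1 .$$

So for every $K>1$, Algorithm 1 attains

$$\mathcal E(\hat f)\le K\mathcal E_*+C(a^2b^2+r^2). \tag{3}$$

Conversely, every $h$ satisfies $\lambda_\rho(h)\ge\sqrt{1-\rho^2}\,\|h\|$. If $F$ is also star-shaped with diameter at least $ab$, Theorem 5.4 gives $\mathfrak M_K\asymp(a\wedge s_n)^2+a^2b^2$ for every $K>1$.

**Comparison with least squares.** No better analysis of least squares can yield (3). Fix $q>2$. Let $X$ be uniform on $[0,1]$, let $I=[0,n^{-1/2}]$, and let $\phi$ equal $1$ on $I$ and $n^{-1/(2q)}$ elsewhere. Take $F=\{\theta\phi:|\theta|\le1\}$ and $a=b=n^{-1/4}$.

**Proposition 6.1.**

*(i) For every $K>1$, Algorithm 1 attains $\mathcal E(\hat f)\le K\mathcal E_*+C\log(4/\delta)/n$ with probability at least $1-\delta$, throughout $\mathcal P(a,b)$.*

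*(ii) On an instance in $\mathcal P(a,b)$ with $\tau\in F$, least squares on the doubly robust labels has PEHE $(1+o_P(1))\,n^{-1+1/q}$. So does the R-learner.*

*(iii) $\mathfrak M_1\ge n^{-1+1/q}/8$.*

The proof is in Appendix A.6. As $q$ decreases to $2$, the gap approaches a factor of $\sqrt n$. Part (iii) shows that the condition $K>1$ in (3) is necessary.

**Decision trees.** Suppose $F$ contains $0$ and all stumps $\mathbf 1\{x_1\le s\}$ on a continuous covariate. A stump supported on a set of probability $(a\wedge b)^2$ has height $1$ and is admissible. Hence $\omega_\rho(ab,a\wedge b)=a\wedge b$ for every $\rho$. For such families, no estimator can turn $L_2$ oracle errors into a product rate.

**Smooth models.** Let $X$ be uniform on $[0,1]^d$, and let $F$ be the unit ball of $\alpha$-Hölder functions, with $0<\alpha\le1$. Classical entropy estimates give $s_n^2\asymp n^{-2\alpha/(2\alpha+d)}$.

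Differences satisfy $\|h\|_\infty\lesssim\|h\|^{2\alpha/(2\alpha+d)}$, so admissibility implies $\|h\|^2\lesssim\epsilon_1^{(2\alpha+d)/(\alpha+d)}$. A bump of width $w$ has $\lambda_\rho\asymp w^\alpha$ and squared norm of order $w^{2\alpha+d}$, so this bound is attained. For every $K>1$,

$$\mathfrak M_K\asymp\min\big\{a^2,\ n^{-\frac{2\alpha}{2\alpha+d}}\big\}+\min\big\{a^2,\ b^2,\ (ab)^{\frac{2\alpha+d}{\alpha+d}}\big\}.$$

In these last two examples, clipping does not change the order of the price. Our contribution there is the lower bound.

## 7 Conclusion

For a general family of interpretable models, the cost of observational data is governed by a bias modulus. Clipped comparisons attain it, and least squares can miss it by a polynomial factor.

Two questions remain open. Our estimators are not a single call to a supervised learner, and we do not know how to compute them efficiently for large families. Theorem 5.4 also leaves the order of $\mathfrak M_K$ undetermined when the modulus changes order exactly at $\rho^2=1-1/K$.

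## A Proofs

### A.1 Proof of Lemma 4.2

In this subsection, $C$ denotes a universal constant. We first show that letting the clipping level vary costs only a constant factor in complexity.

**Lemma A.1.** *Let $\mathcal T\subset\mathbb R^n$ be bounded, and let $B=\mathbb E\sup_{t\in\mathcal T}|\sum_i\sigma_it_i|$. Then*

$$\mathbb E\sup_{t\in\mathcal T,\ \lambda\ge0}\Big|\sum_i\sigma_ic_\lambda(t_i)\Big|\le CB .$$

*Proof.* We may assume $0\in\mathcal T$. By the theorem of Bednorz and Latała (2014), $\mathcal T\subset\mathcal T_1+\mathcal T_2$, where $\mathcal T_1$ has $\ell_1$ radius at most $CB$ and $\mathcal T_2$ has Gaussian width at most $CB$. Writing $0=t_1^0+t_2^0$ and translating each $\mathcal T_j$ by $-t_j^0$, we may assume $0\in\mathcal T_2$. Since $|c_\lambda(t_1+t_2)-c_\lambda(t_2)|_1\le|t_1|_1$, it suffices to treat $\mathcal T_2$.

The majorizing measure theorem (Talagrand, 2014) gives sets $N_k\subset\mathcal T_2$ with $N_0=\{0\}$, $|N_k|\le2^{2^k}$, and

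$$\sup_{t\in\mathcal T_2}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,N_k)\le CB$$

in Euclidean distance. In particular, $|t|_2\le CB$ on $\mathcal T_2$.

For $\lambda\le\lambda'$, a coordinatewise comparison gives

$$|c_{\lambda'}(t)-c_\lambda(t)|_2^2\le|c_{\lambda'}(t)|_2^2-|c_\lambda(t)|_2^2 .$$

So for each integer $j\ge1$, the curve $\{c_\lambda(t):\lambda\ge0\}$ has a $|t|_2/\sqrt j$-net of $j$ points, obtained by spacing the squared norms equally. Let $N_k'$ be the union of these nets over $t\in N_k$, with $j=2^{2^k}$. Then $N_0'=\{0\}$ and $|N_k'|\le2^{2^{k+1}}$. For all $t\in\mathcal T_2$ and $\lambda\ge0$,

$$\operatorname{dist}(c_\lambda(t),N_k')\le\operatorname{dist}(t,N_k)+CB\,2^{-2^{k-1}} .$$

Generic chaining bounds the expected supremum by $C\sup_{t,\lambda}\sum_k2^{k/2}\operatorname{dist}(c_\lambda(t),N_k')$, which is at most $CB$. ∎

**Uniform deviations.** Put $\gamma=\eta^2/4$ and $u=\tilde f-\tau$. Define

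$$\mathcal V_s=\{c_\lambda(h),\ h-c_\lambda(h):\ h\in F-\tilde f,\ \|h\|\le s,\ \lambda\ge0\},$$

$$\mathcal G_s=\{vv',\ v(Z-\tau),\ vu:\ v,v'\in\mathcal V_s\}.$$

Members of $\mathcal G_s$ are bounded by $4U$ and have second moment at most $4U^2s^2$. By Lemma A.1, the Rademacher complexity of $\mathcal V_s$ is at most $C\mathcal R_n(s)$. By the contraction inequality and the identity $4vv'=(v+v')^2-(v-v')^2$, that of $\mathcal G_s$ is at most $CU\mathcal R_n(s)$.

Symmetrization and Talagrand's inequality (Boucheron et al., 2013, Chapters 11–12) give, with probability at least $1-e^{-x}$,

$$\sup_{\psi\in\mathcal G_s}|(P_n-P)\psi|\le CU\big(\mathcal R_n(s)+s\sqrt{x/n}+x/n\big).$$

Apply this with $s=2^jr$ and $x=\kappa^2ns^2$, for $j=0,1,\dots$. If $c_0$ is small, the right side is at most $\gamma s^2/4$. The failure probabilities sum to at most $\sum_j(\delta/4)^{4^j}\le\delta/2$. Rounding an arbitrary $s$ up to this grid gives

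$$|(P_n-P)\psi|\le\gamma(s^2+r^2)\qquad\text{for all }s\ge0,\ \psi\in\mathcal G_s. \tag{4}$$

The function $u^2$ is bounded by $4U^2$ and has variance at most $4U^2\|u\|^2$. Since $\log(4/\delta)/n\le\kappa^2r^2$, Bernstein's inequality gives, with probability at least $1-\delta/2$,

$$|(P_n-P)u^2|\le C\big(U\kappa\|u\|r+U^2\kappa^2r^2\big)\le\gamma(\|u\|^2+r^2). \tag{5}$$

We work on the event where (4) and (5) hold.

**Part (a).** Let $h=f-\tilde f$ and $h'=f'-\tilde f$. Then

$$(f-\tau)(f'-\tau)=hh'+hu+h'u+u^2 .$$

Its deviation is at most $\gamma(2\|h\|^2+2\|h'\|^2+\|u\|^2+4r^2)$. We have $\|u\|^2\le\mathcal E(f)+r^2$ and $\|h\|^2\le4\mathcal E(f)+2r^2$, and likewise for $f'$. The deviation is therefore at most

$$9\gamma\big(\mathcal E(f)+\mathcal E(f')\big)+13\gamma r^2 .$$

Since $\eta<1/7$, this proves (a).

**Part (b).** Let $\|h\|_n>R$. If $\|h\|\le R/2$, then (4) would give $\|h\|_n^2\le(1+2\gamma)R^2/4$, a contradiction. So $\|h\|>R/2\ge r$, and each deviation in (4) with $s=\|h\|$ is at most $2\gamma\|h\|^2$. In particular, $\|h\|_n^2\ge(1-2\gamma)\|h\|^2$.

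Let $\lambda=\lambda_\rho(h)$. Since $|h-c_\lambda(h)|\le|h|\mathbf 1\{|h|>\lambda\}$,

$$\|h-c_\lambda(h)\|_n^2\le(\rho^2+2\gamma)\|h\|^2\le\frac{\rho^2+2\gamma}{1-2\gamma}\|h\|_n^2\le(\rho+\eta)^2\|h\|_n^2 .$$

Hence $\hat\lambda(h)\le\lambda$, and $|w_h|\le\min(\lambda,|h|)$ everywhere.

Because $\|h\|>R/2$, the function $h$ is not admissible for $(4\|\beta\|_1/\eta,\,4\|\beta\|/\eta)$. Therefore

$$|P(w_h(Z-\tau))|=|P(w_h\beta)|\le\min\{\lambda\|\beta\|_1,\ \|h\|\|\beta\|\}\le\tfrac\eta4\|h\|^2 .$$

Inequality (4) is uniform in the clipping level, so it applies to $w_h$. Thus

$$|\langle w_h,Z-\tau\rangle_n|\le(\eta/4+2\gamma)\|h\|^2\le\eta\|h\|_n^2 .\qquad∎$$

### A.2 Proof of Theorem 4.3

Work on the event of Lemma 4.2. Write $d_f=\|f-\tau\|_n$ and $d=d_{\tilde f}$. Part (a) gives

$$d^2\le(1+\eta)\mathcal E_*+2r^2,\qquad d_f^2\ge(1-\eta)\mathcal E(f)-\eta r^2 . \tag{6}$$

Let $h=f-\tilde f$ satisfy $\|h\|_n>R$, and put $k=2\tau-f-\tilde f$. Then

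$$\langle h,k\rangle_n=d^2-d_f^2,\qquad\|h\|_n^2+\|k\|_n^2=2(d^2+d_f^2).$$

By the definition of $w_h$ and part (b),

$$\begin{aligned}
S(f,\tilde f)&=\langle h,k\rangle_n-\langle h-w_h,k\rangle_n+2\langle w_h,Z-\tau\rangle_n\\
&\le d^2-d_f^2+(\rho+\eta)\|h\|_n\|k\|_n+2\eta\|h\|_n^2\\
&\le d^2-d_f^2+(\rho+5\eta)(d^2+d_f^2).
\end{aligned}$$

Substituting (6), we obtain

$$S(f,\tilde f)\le(1+\vartheta)\mathcal E_*-(1-\vartheta)\mathcal E(f)+5r^2\qquad\text{whenever }\|f-\tilde f\|_n>R. \tag{7}$$

The right side is at most $2\vartheta\mathcal E_*+5r^2$. For all other $f$, the cap in $V(\tilde f)$ is at most $R^2/\eta^2$. Since $1/n\le r^2\le R^2/4$,

$$V(\hat f)\le V(\tilde f)+1/n\le v:=2\vartheta\mathcal E_*+2R^2/\eta^2 .$$

*Case 1: $\|\hat f-\tilde f\|_n^2>\eta^2v$.* The cap for this pair exceeds $v$, so $S(\tilde f,\hat f)\le v$. Also $\|\hat f-\tilde f\|_n>R$. As $S$ is antisymmetric, (7) gives

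$$(1-\vartheta)\mathcal E(\hat f)\le(1+\vartheta)\mathcal E_*+5r^2+v .$$

*Case 2: $\|\hat f-\tilde f\|_n^2\le\eta^2v$.* Then $d_{\hat f}^2\le(d+\eta\sqrt v)^2\le(1+\eta)d^2+2\eta v$. By (6),

$$(1-\eta)\mathcal E(\hat f)\le(1+7\eta)\mathcal E_*+4r^2+4R^2/\eta .$$

In both cases, $(1-\vartheta)\mathcal E(\hat f)\le(1+3\vartheta)\mathcal E_*+3R^2/\eta^2$. ∎

### A.3 Proof of Theorem 4.4

**A pairwise inequality.** Take two pairs $(f,g)$ and $(f',g')$, with penalties $D$ and $D'$. Put $h=f-f'$ and $k=g-g'$. We claim that

$$\max\{\|h\|_n^2,\|k\|_n^2\}\le\mu^{-1}\|h-k\|_n^2+\eta^{-1}(D+D'). \tag{8}$$

If $\|h\|_n^2\le D+D'$, the claim follows from $\mu\le1-\eta$ and

$$\|k\|_n^2\le\frac{\|h-k\|_n^2}{1-\eta}+\frac{\|h\|_n^2}{\eta}.$$

Otherwise, the definition of the penalty shows that $|\langle w_h,Z-g\rangle_n|$ and $|\langle w_h,Z-g'\rangle_n|$ are both at most $\eta\|h\|_n^2$. Hence

$$\langle h,k\rangle_n\le2\eta\|h\|_n^2+(\rho+\eta)\|h\|_n\|k\|_n ,$$

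and so

$$\|h-k\|_n^2\ge(1-4\eta)\|h\|_n^2-2(\rho+\eta)\|h\|_n\|k\|_n+\|k\|_n^2 .$$

Minimizing over either norm shows that the right side is at least $1-4\eta-(\rho+\eta)^2$ times the square of the other. This coefficient is at least $\mu$, which proves (8).

**Existence.** Let $(f,g)$ have any finitely supported distribution $\nu$, and write $\operatorname{Var}(u)=\mathbb E_\nu\|u-\mathbb E_\nu u\|_n^2$. Averaging (8) over two independent draws gives

$$\max\{\operatorname{Var}(f),\operatorname{Var}(g)\}\le\mu^{-1}\operatorname{Var}(f-g)+\eta^{-1}\mathbb E_\nu D .$$

Let $\pi$ be the law of $f$ under $\nu$. Since $\mu\le1$,

$$\mathbb E_\nu Q(\pi,g)=\|\mathbb E_\nu(f-g)\|_n^2+\operatorname{Var}(g)+\eta\operatorname{Var}(f)\le(1+\eta)\,\mathbb E_\nu J(f,g). \tag{9}$$

Now $Q(\pi,g)$ depends on $\pi$ only through the point

$$z=\big((f_\pi(X_i))_{i\le n},\ \mathbb E_\pi\|f\|_n^2\big)\in\mathbb R^{n+1}.$$

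The closure $\mathcal K$ of the set of these points is compact and convex. On $\mathcal K$, the function $Q$ is convex and Lipschitz in $z$, uniformly over $g\in[-U,U]^n$.

By (9) and the minimax theorem, any finitely many of the constraints $Q\le(1+\eta)J(f,g)$ have a common solution in $\mathcal K$. By compactness, all of them do. Approximating this solution by a finitely supported $\pi$ gives (2).

**Error bound.** On the event of Lemma 4.2, part (b) says that $D(\tilde f,\tau)\le R^2$. So (2) gives

$$Q(\pi,\tau)\le(1+\eta)\big(d^2/\mu+R^2/\eta\big)+1/n ,$$

with $d$ as in (6). Averaging part (a) over independent $f,f'\sim\pi$ gives

$$\mathcal E(\bar f)\le\|\bar f-\tau\|_n^2+\eta\,\mathbb E_\pi\mathcal E(f)+\eta r^2 .$$

Multiply by $1-\eta$ and use the second inequality of (6). This yields

$$(1-\eta)\mathcal E(\bar f)\le Q(\pi,\tau)+\eta r^2 .$$

The theorem follows from the first inequality of (6), together with $1/n\le r^2\le R^2/4$ and $\eta<1/7$. ∎

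### A.4 Proof of Theorem 5.3

**Lemma A.2.** *Let $h=f_+-f_-$ with $f_\pm\in F$. Suppose that $|u|\le L/2$, $\|u\|_1\le ab$ and $\|u\|\le(a\wedge b)/2$. Then*

$$\mathfrak M_K\ge\|u\|^2-K\|u-h/2\|^2 .$$

*Proof.* The class $\mathcal P(a,b)$ contains an RCT with $\tau\in F$, so $\mathfrak M_K\ge0$. We may therefore assume $a,b>0$.

We first factor $u$. Let $v(x)$ be the point of $[\,|u(x)|/L,\ 1/2\,]$ closest to $\sqrt{|u(x)|b/a}$. Put $z=u/v$, with $z=0$ where $u=0$. Then

$$vz=u,\qquad|z|\le L,\qquad v^2\le|u|\,b/a+u^2,\qquad z^2\le|u|\,a/b+4u^2 .$$

Partition $\mathcal X$ into $N$ cells of equal probability. Let $\xi(x)$ be a uniform random sign, constant on each cell and independent across cells. Put $g=(f_++f_-)/2$ and $s_t=2t-1$. Use the oracles

$$e^*=1/2,\qquad f^*(x,t)=s_tg(x)/2 .$$

For $\chi\in\{-1,1\}$, define an instance by

$$e=\frac{1+\xi v}2,\qquad m(\cdot,t)=\frac{s_tg+\chi(s_tu-\xi z)}2 .$$

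Given $X$, let $T,Y_0,Y_1$ be independent, with $Y_t\in\{-L,L\}$. This is possible because $|m|\le(1+3L/2)/2\le L$.

Every such instance lies in $\mathcal P(a,b)$. Indeed, $e\in[1/4,3/4]$, and

$$\|e-e^*\|=\|v\|/2\le b,\qquad\epsilon_{\rm RCT}(f^*)=(\|u\|^2+\|z\|^2)/4\le a^2 .$$

Its ITE is $\tau_\chi=g+\chi u$, so $\mathcal E_*\le\|u-h/2\|^2$.

For $y=\pm1$, the conditional probability of $(T,Y)=(t,yL)$ given $X=x$ is

$$\tfrac14(1+s_t\xi v)\big(1+y\,m(x,t)/L\big).$$

Since $vz=u$, its average over $\xi$ is $\frac14(1+ys_tg/(2L))$, which does not depend on $\chi$.

With probability at least $1-n^2/N$, the sample points lie in distinct cells. On that event their signs are independent, so the mixture law of the sample is the same for both values of $\chi$. Every function $\hat\tau$ satisfies $\frac12\sum_\chi\|\hat\tau-\tau_\chi\|^2\ge\|u\|^2$. The PEHE of any estimator, averaged over $\chi$, $\xi$ and the sample, is therefore at least $(1-n^2/N)\|u\|^2$. Let $N\to\infty$. ∎

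To prove the theorem, let $h$ be admissible for $(ab,\rho(a\wedge b))$ with $\|h\|>0$. Put

$$\lambda=\lambda_\rho(h)>0,\qquad B=\{|h|\ge\lambda\},\qquad p=\|h\mathbf 1_B\|^2/\|h\|^2 .$$

Every $\lambda'<\lambda$ fails the inequality defining the height. Letting $\lambda'$ increase to $\lambda$ gives $p\ge\rho^2$.

Take $u=h\mathbf 1_B/(2p)$. Then

$$|u|\le\frac{\sup|h|}{2\rho^2}\le\frac L2,\qquad\|u\|_1\le\frac{\|h\|^2}{2\lambda}\le ab,\qquad\|u\|^2=\frac{\|h\|^2}{4p}\le\frac{(a\wedge b)^2}4 . \tag{10}$$

Moreover $P(uh)=\|h\|^2/2$, so $\|u-h/2\|^2=(1-p)\|h\|^2/(4p)$. Lemma A.2 gives

$$\mathfrak M_K\ge\frac{1-K(1-p)}{4p}\|h\|^2\ge\frac{1-K(1-\rho^2)}4\|h\|^2 .$$

Take the supremum over $h$. ∎

### A.5 Proof of Theorem 5.4

Star-shapedness has two consequences. First, $H$ is nonincreasing, because a packing can be scaled down together with its center. Second, since $\lambda_\rho(th)=t\lambda_\rho(h)$ for $t\ge0$,

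$$\omega_\rho(A\epsilon_1,A\epsilon_2)\le A\,\omega_\rho(\epsilon_1,\epsilon_2)\qquad\text{for }A\ge1. \tag{11}$$

**Upper bound.** If $a\le s_n$, return the oracle's contrast, whose PEHE is at most $4a^2$. So suppose $a>s_n$.

If $F$ has diameter at most $s_n$, return any member. Its PEHE is at most

$$(\sqrt{\mathcal E_*}+s_n)^2\le K\mathcal E_*+\frac K{K-1}s_n^2 .$$

Otherwise, two members of $F$ are more than $s_n$ apart. Then $\log2\le H(s)<ns^2$ for all $s$ slightly above $s_n$, so $ns_n^2\ge\log2$.

Let $F'$ be a maximal subset of $F$ with pairwise distances greater than $4s_n$. Let $N(s)$ be the largest number of its points in a ball of radius $s$ centered in $F$. For $s\le2s_n$, we have $N(s)\le1$. For $s>2s_n$, covering the ball by a maximal packing gives

$$N(s)\le e^{H(s)}N(s/4)\le e^{4ns_n^2}N(s/4).$$

Thus $F'$ is finite, and $\log(2N(s))\le Cns_n^2\log(es/s_n)$ for $s\ge s_n$. Bernstein's maximal inequality bounds the local complexity of $F'$ by

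$$\mathcal R_n(s)\le C\Big(s\sqrt{\frac{\log(2N(s))}n}+\frac{\log(2N(s))}n\Big)\le Cs\,s_n\log(es/s_n).$$

So $r_n(\kappa)\le C_\kappa s_n$ for $F'$.

The modulus of $F'$ is at most that of $F$, and $\min_{F'}\mathcal E\le(\sqrt{\mathcal E_*}+4s_n)^2$. Apply Corollary 5.1 to the averaged model over $F'$, with a leading constant strictly between $1/(1-\rho^2)$ and $K$. The estimator does not depend on $\delta$, so we may integrate the tail bound. With (11), this gives $\mathfrak M_K\le C\Psi_\rho$.

**Lower bound, second term.** Let $h$ be admissible for $(ab,a\wedge b)$. Then $\rho^2h$ lies in $F-F$ and is admissible for $(ab,\rho(a\wedge b))$. For this function, the first inequality in (10) needs only $L\ge2$. The argument of Appendix A.4 therefore gives

$$\mathfrak M_K\ge\tfrac14\rho^4\big(1-K(1-\rho^2)\big)\,\omega_\rho(ab,a\wedge b)^2 .$$

**Lower bound, first term.** Let $s=(a\wedge s_n)/4$, and assume $s>0$. Monotonicity gives $H(s)\ge ns_n^2$. Choose $f_1,\dots,f_N\in F$ within distance $s$ of some $f_0\in F$, with pairwise distances above $s/4$ and $\log N\ge ns_n^2$.

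Consider the instances with $e=e^*=1/2$, $Y_t\in\{-L,L\}$, and

$$m(\cdot,t)=(t-\tfrac12)f_j,\qquad f^*(\cdot,t)=(t-\tfrac12)f_0 .$$

They lie in $\mathcal P(a,b)$ and have $\mathcal E_*=0$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence for each observation shows that their sample laws have pairwise divergence at most

$$\tfrac n3\|f_j-f_k\|^2\le ns_n^2/12 .$$

Birgé's lemma (Massart, 2007, Corollary 2.18) states that, for $N\ge2$ laws with pairwise divergences at most $\Delta$, every test has success probability at most $\max\{2e/(2e+1),\ \Delta/\log N\}$ under one of them. Apply it to the test that picks the $f_j$ nearest to $\hat\tau$. Under some instance, $\|\hat\tau-f_j\|\ge s/8$ with probability at least $1/7$. Hence $\mathfrak M_K\ge s^2/448$.

The larger of the two lower bounds is at least $\Psi_\rho/C$. ∎

### A.6 Proof of Proposition 6.1

We have $n^{-1/q}\le\|\phi\|^2\le n^{-1/q}+n^{-1/2}$ and $\|\phi\|_q^q\le2n^{-1/2}$.

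**(i)** These bounds give $\|\phi\|_q\le2^{1/q}\|\phi\|$. Also $\mathcal R_n(s)\le s/\sqrt n$, so $r_n(\kappa)^2\le1/(\kappa^2n)$. Apply (3) with $a^2b^2=1/n$.

**(ii)** Take

$$Y_0=Y_1=\mathbf 1_I(X),\qquad e=\tfrac12+\tfrac14\mathbf 1_I,\qquad f^*=0,\qquad e^*=\tfrac12 .$$

This instance lies in $\mathcal P(a,b)$ and has $\tau=0$. The label is $Z=2(2T-1)Y$, and $\mathbb E[Z\mid X]=\mathbf 1_I(X)$.

The variable $\langle\phi,Z\rangle_n$ has mean $n^{-1/2}$ and variance at most $4n^{-3/2}$. Also $\|\phi\|_n^2/\|\phi\|^2\to1$ in probability. So the least squares coefficient is

$$\hat\theta=(1+o_P(1))\,n^{-1/2}/\|\phi\|^2 .$$

It tends to zero, so the constraint $|\theta|\le1$ is inactive with probability tending to one. The PEHE is $\hat\theta^2\|\phi\|^2=(1+o_P(1))\,n^{-1+1/q}$.

With these oracles, the R-learner's loss is $(Y-(T-\frac12)f)^2=(Z-f)^2/4$, which has the same minimizer.

**(iii)** Apply Lemma A.2 with

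$$u=\mathbf 1_I/2,\qquad f_\pm=\pm\theta\phi,\qquad\theta=\frac{n^{-1/2}}{2\|\phi\|^2}\le\frac12 .$$

Then $h/2=\theta\phi$ is the orthogonal projection of $u$ onto the span of $\phi$. Therefore

$$\mathfrak M_1\ge\|u\|^2-\|u-h/2\|^2=\theta^2\|\phi\|^2=\frac1{4n\|\phi\|^2}\ge\frac{n^{-1+1/q}}8 .\qquad∎$$
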